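\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Cancellation of Orthogonal Gradients in\\
Bayesian Neural Networks: A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based adversarial attacks can exploit directions that leave the data manifold. Bortolussi et al.\ showed that, when this manifold is a linear subspace, the expected posterior gradient of a Gaussian Process (GP) with a standard kernel has no component in such directions. They deduced the same for infinitely-wide Bayesian Neural Networks (BNNs). In this paper we give a simpler proof. Reflecting the input across the data manifold preserves the prior and the observations, and reverses the orthogonal gradient, whose posterior mean is therefore zero. The argument needs no formula for the posterior mean and no limit theorem, and it treats GPs and BNNs, regression and classification, all at once. It also shows that the cancellation is exact at every finite width, and that it holds for the gradient of the loss.
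\end{abstract}

\section{Introduction}

The prediction of an accurate neural network can often be changed by a small perturbation of its input \cite{szegedy}, and such a perturbation can often be found by following the input gradient \cite{goodfellow}. A Bayesian Neural Network (BNN) predicts by averaging over many networks, so it is natural to ask which part of the gradient survives the average.

Bortolussi, Carbone, Laurenti, Patane, Sanguinetti and Wicker \cite{source} answered this question for data lying on a linear subspace $\M$. Their main theorem states that, for a Gaussian Process (GP) $z$ with a kernel from one of two broad families,
\begin{equation}\label{eq:main}
\langle \nabla^\perp z(\x)\rangle=0\qquad\text{for all }\x\in\M,
\end{equation}
where $\langle\cdot\rangle$ is the posterior expectation and $\nabla^\perp$ is the component of the gradient orthogonal to $\M$. Their proof differentiates the closed form of the regression mean, with a calculation for each type of kernel. Classification uses a second formula for the mean. The passage to BNNs uses the Gaussian limit of wide networks, the form of the limiting kernel, the convergence of the posteriors, and an exchange of this limit with the expected gradient.

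In this paper we replace all of these steps by one observation. Let $R$ be the reflection across $\M$. The functions $z$ and $z\circ R$ have the same prior law, agree on the data, and have opposite orthogonal gradients. Training therefore cannot favour either sign.

Our contributions are the following:
\begin{itemize}
\item A single short proof of Theorems 1 and 2 and Corollaries 1 and 2 of \cite{source} (Lemma~\ref{lem:sym} and Theorem~\ref{th:main}). It includes noise-free GP regression, singular Gram matrices, and all the kernel exponents $l>1$ allowed there.
\item Two stronger conclusions from the same argument: \eqref{eq:main} holds for BNNs of any finite width, and it holds with the loss in place of the output (Section~\ref{sec:main}).
\end{itemize}

Section~\ref{sec:background} fixes the setting, and the proof occupies Sections~\ref{sec:sym} and~\ref{sec:main}. Section~\ref{sec:limits} discusses the result and shows by example why the hypotheses of \cite{source} need to be read as we read them. The Appendix compares conventions for derivatives and is not used in the proof.

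\subsection{Related Work}

The idea of pairing each network with one that has the same fit and the opposite orthogonal gradient is due to Carbone et al.\ \cite{carbone}. In \cite[Proposition~2]{source} the partner is obtained from an extension lemma and universal approximation. As noted there, cancellation also requires the two partners to carry equal probability, and the proof in \cite{source} takes a different route. We return to the pairing and make it measure preserving.

The earlier result closest to our argument is that of Izmailov et al.\ \cite[Proposition~2]{izmailov}. They show that, under an i.i.d.\ Gaussian prior, the components of the first-layer weights orthogonal to the data keep their prior law after training. Their subject is covariate shift, but the finite-width case of \eqref{eq:main} could also be derived from their argument and the chain rule. The same splitting of the weights is used for deep linear BNNs in \cite{hanin}, and in \cite{melamed} to show that gradient descent leaves large orthogonal gradients.

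Both of our ingredients are well known. The orthogonal invariance of a Gaussian first layer is used, for instance, in \cite{maennel,warmuth}. That a symmetry of the prior and the likelihood passes to the posterior is classical \cite{eaton}, and has been applied to BNNs in \cite{wiese}. What we add is their use to prove the results of \cite{source}, for which we know of no other complete proof.

\section{Background}\label{sec:background}

Throughout, $\M$ is a linear subspace of $\mathbb{R}^d$. It contains the test point $\x$ and the inputs of the data set $D_N=\{(\x_i,y_i)\}_{i=1}^N$. A prior is a random function $z:\mathbb{R}^d\to\mathbb{R}$, and by its law we mean its finite-dimensional distributions. Prior and posterior expectations are written $\E$ and $\langle\cdot\rangle$.

\subsection{Gaussian Processes and Bayesian Neural Networks}

We consider the following priors.
\begin{itemize}
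\item[(A)] A zero-mean GP whose kernel on $\mathbb{R}^d\times\mathbb{R}^d$ is one of
\begin{align}
K(\uu,\uu')&=g(\uu\cdot\uu'),\label{eq:dot}\\
K(\uu,\uu')&=g\Big(\sum_{j=1}^d(u_j-u_j')^l\Big),\quad l>1,\label{eq:stat}
\end{align}
with $g$ twice differentiable. The powers may also be read as $|u_j-u'_j|^l$.
\item[(B)] A BNN $z(\uu)=f(\uu,\w)=F(W\uu,\theta)$. The first-layer weight matrix $W$ has i.i.d.\ centred normal entries and is independent of the vector $\theta$ of all other weights and biases. The measurable map $F$ is the rest of the network.
\item[(C)] An infinitely-wide BNN, that is, a limit in law of priors of type (B).
\end{itemize}
Type (B) includes fully connected networks of any depth and width with the priors of \cite[Proposition~1]{source}. In (C) the layers may grow in any order, and the limit need not be Gaussian.

\subsection{Posterior Distributions}

Let $Z=(z(\x_1),\dots,z(\x_N))$. The likelihood is a bounded function $\Lambda(Z)\ge0$ with $\E\Lambda(Z)>0$. It is
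$\exp(-\sum_i(y_i-Z_i)^2/2\sigma^2)$ for regression with noise variance $\sigma^2>0$, and $\prod_i\pi(Z_i)^{y_i}(1-\pi(Z_i))^{1-y_i}$ for classification with response function $\pi$. The posterior law of a random vector $U$ is given by Bayes' rule,
\begin{equation}\label{eq:bayes}
\langle h(U)\rangle=\frac{\E[h(U)\Lambda(Z)]}{\E[\Lambda(Z)]}.
\end{equation}
For GP regression we also allow $\sigma=0$. The labels then lie in the support of $Z$, and for $U$ jointly Gaussian with $Z$ the posterior is the usual Gaussian conditional law given $Z=(y_1,\dots,y_N)$. In each case, by definition,
\begin{equation}\label{eq:P}
\begin{gathered}
\text{the prior law of $(U,Z)$}\\
\text{determines the posterior law of $U$.}
\end{gathered}
\end{equation}

\subsection{Input Gradients}

As in \cite{source}, derivatives are taken in mean square and are assumed to exist at the test point. Thus $\nabla z(\x)$ is a square-integrable random vector such that, for every $\vv\in\mathbb{R}^d$,
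\begin{equation}\label{eq:grad}
\frac{z(\x+t\vv)-z(\x)}{t}\longrightarrow \vv\cdot\nabla z(\x)
\end{equation}
in mean square as $t\to0$. We write $\nabla^\perp z(\x)$ for its projection onto $\M^\perp$.

\section{A Reflection Symmetry of the Prior}\label{sec:sym}

Let $R$ be the linear map equal to the identity on $\M$ and to minus the identity on $\M^\perp$. It is orthogonal. We first check that none of our priors can tell an input from its mirror image.

\begin{lemma}\label{lem:sym}
If $z$ is of type (A), (B) or (C), then $z\circ R\eqd z$.
\end{lemma}

\begin{proof}
(A) The map $R$ preserves inner products and distances. Hence it preserves the kernel \eqref{eq:dot} and, for $l=2$, the kernel \eqref{eq:stat}. The kernel determines the law.

For $l\ne2$ the process is constant. Indeed, for every point $\uu$, coordinate vector $\e_j$ and $t\neq0$,
\begin{align*}
\E\Big(\frac{z(\uu+t\e_j)-z(\uu)}{t}\Big)^2
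&=\frac{2\big(g(0)-g(|t|^l)\big)}{t^2}\\
&=-2g'(0)|t|^{l-2}+O(|t|^{2l-2}).
\end{align*}
This does not depend on $\uu$, and by \eqref{eq:grad} it has a finite limit as $t\to0$. Since $l>1$ and $l\ne2$, that limit can only be $0$. So the map $\uu\mapsto z(\uu)\in L^2$ has zero partial derivatives everywhere.

(B) The rows of $W$ are independent isotropic Gaussian vectors, so $(WR,\theta)\eqd(W,\theta)$. Now use $z(R\uu)=F(WR\uu,\theta)$.

(C) Equalities of laws pass to limits in law.
\end{proof}

\section{Gradient Cancellation via Reflection}\label{sec:main}

We now show that the symmetry forces the cancellation, whatever the labels and the likelihood.

\begin{theorem}\label{th:main}
Let $z$ be of type (A), (B) or (C), or any other prior with $z\circ R\eqd z$, trained on $D_N$ as in Section~\ref{sec:background}. Let $\x\in\M$ and $G=\nabla^\perp z(\x)$. Then $(z(\x),G)$ and $(z(\x),-G)$ have the same posterior law. In particular,
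\[
\langle\nabla^\perp z(\x)\rangle=0 .
\]
\end{theorem}

\begin{proof}
The function $\tilde z=z\circ R$ agrees with $z$ at $\x,\x_1,\dots,\x_N$. Its orthogonal gradient at $\x$ is $-G$, because $\tilde z(\x+t\vv)=z(\x-t\vv)$ for $\vv\perp\M$. Since $\tilde z\eqd z$, and gradients are limits of difference quotients, under the prior we have
\begin{equation}\label{eq:flip}
(z(\x),G,Z)\eqd(z(\x),-G,Z).
\end{equation}
By \eqref{eq:P} the two posterior laws agree. Hence $\langle G\rangle=-\langle G\rangle$.
\end{proof}

This completes the proof of the results of \cite{source}. Case (A) gives their Theorem~1 (regression, $\sigma^2\ge0$) and Theorem~2 (classification). Cases (B) and (C) give their Corollaries~1 and~2. Note that no limit has to be exchanged with an expected gradient: the latter is zero at each width by (B), and zero for the limiting process by (C).\footnote{Nor does it matter whether the limit is taken before or after training. If $\Lambda$ is continuous, $U$ consists of finitely many function values, and $h$ is bounded and continuous, then the numerator and denominator of \eqref{eq:bayes} both converge. This observation is \cite[Proposition~1]{hron}.}

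\begin{remark}\label{rem:variance}
For a GP, \eqref{eq:flip} says that $G$ is uncorrelated with $Z$, and hence independent of it. The posterior law of $G$ is therefore its prior law. For a unit vector $\vv\perp\M$, computing the second moment in \eqref{eq:grad} shows that $\vv\cdot G$ has variance $g'(\|\x\|^2)$ for the kernel \eqref{eq:dot}, and $-2g'(0)$ for the kernel \eqref{eq:stat} with $l=2$. This quantifies the non-vanishing variance noted in \cite[Remark~1]{source}.
\end{remark}

\subsection{Extension to the Gradient of the Loss}

An attacker differentiates a loss $L=\ell(z(\cdot),y)$ with the label $y$ held fixed. The orthogonal gradient of the loss is
\[
\nabla^\perp L(\x)=\partial_1\ell(z(\x),y)\,G .
\]
Both factors are random, so $\langle G\rangle=0$ alone does not imply that the product has mean zero. The joint symmetry does.

\begin{corollary}\label{cor:loss}
In the setting of Theorem~\ref{th:main}, let $\ell$ be differentiable in its first argument. Then $\langle\nabla^\perp L(\x)\rangle=0$ whenever this expectation exists.
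\end{corollary}

\begin{proof}
Replacing $(z(\x),G)$ by $(z(\x),-G)$ changes the sign of the product and preserves its posterior law.
\end{proof}

\section{Consequences and Limitations}\label{sec:limits}

We first record what Theorem~\ref{th:main} says about robustness.
\begin{itemize}
\item Width plays no role. For data on a subspace and a prior of type (B), a non-zero estimate of $\langle G\rangle$ reflects the error of the inference method, however narrow the network.
\item For arbitrary data one may take $\M$ to be the span of $\x,\x_1,\dots,\x_N$, so the expected gradient always lies in that span. The argument gives nothing more for a curved manifold.
\item The statement is about first derivatives and certifies no radius of robustness. Predictions can deteriorate under finite orthogonal perturbations \cite{izmailov}, and effective attacks on BNNs are reported in \cite{feng}.
\end{itemize}

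Section~\ref{sec:background} makes explicit three conventions on which the results of \cite{source} also depend. Without any one of them the conclusion is false.
\begin{itemize}
\item \emph{The kernel formula holds off $\M$.} In \cite{source} it is stated for points of $\M$ and then differentiated in directions leaving $\M$. Its validity on $\M$ alone is not enough. Let $\M$ be the first axis of $\mathbb{R}^2$ and $z(\uu)=\xi(u_1+u_2)$, with $\xi$ standard normal. On $\M$ the kernel is $\uu\cdot\uu'$. Yet the single observation $y_1=1$ at $\e_1$ gives $\langle\partial_2z\rangle=1/(1+\sigma^2)$.

\item \emph{The process itself is differentiable.} Differentiability of the posterior mean is not enough. The function $K(\uu,\uu')=\exp(-\sum_{j=1}^2|u_j-u_j'|^{4/3})$ is a kernel, being a product of characteristic functions of stable laws. Let $\M$ be spanned by $(1,8)$, and observe $y_1=1$ at the origin without noise. The posterior mean is $K(\cdot,0)$, and its gradient at $(1,8)$ is $-\frac43e^{-17}(1,2)\notin\M$. Thus the exponents $l\ne2$ cannot be handled by the linearity of $\M$ alone, which is the reason given in \cite{source}. Lemma~\ref{lem:sym} supplies the missing step.

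\item \emph{The first-layer prior is isotropic.} The independent normal priors of \cite[Corollary~1]{source} are those of its Proposition~1, and unequal variances cannot be allowed. Take one hidden layer, the identity activation, no biases, and variances $1,2,1$ for the weights of three inputs. The limiting kernel is then, up to scale,
\[
u_1u_1'+2u_2u_2'+u_3u_3' .
\]
Let $\M$ be spanned by $(1,1,1)$, and observe $y_1=1$ at that point. The expected gradient is $(1,2,1)/(4+\sigma^2)\notin\M$. The same kernel arises from the convolutional network
\[
\frac1{\sqrt n}\sum_{c=1}^n\sum_{p=1}^2a_{cp}(w_{c1}u_p+w_{c2}u_{p+1})
\]
with independent standard normal weights. So the extension to convolutional networks, mentioned without proof in \cite{source}, does not hold for every subspace.
\end{itemize}

\section{Conclusions}

On a linear data manifold, orthogonal gradients cancel because the posterior gives the same weight to a function and to its mirror image. Neither infinite width nor a tractable posterior is needed. A curved manifold is in general fixed by no such symmetry, and bounding the expected orthogonal gradient there would require a different argument.

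\appendix[Conventions for Derivatives]

We check that assuming \eqref{eq:grad} under the prior loses nothing compared with other ways of requiring the derivatives to exist.

\emph{Finite networks.} Consider a fully connected network with independent normal parameters and a Lipschitz activation $\phi$. Suppose that $\phi$ is differentiable, or that the hidden biases have positive variance. In the second case, which covers ReLU, each hidden pre-activation at $\x$ has a density, so it is almost surely a point of differentiability of $\phi$. In both cases the network is almost surely differentiable at $\x$. Its difference quotients are bounded by a constant times the product of the norms of the weight matrices, which is square integrable. Dominated convergence gives \eqref{eq:grad} with the ordinary gradient, under both the prior and the posterior.

\emph{Prior or posterior derivatives.} Let $z$ be a zero-mean GP with each $K(\cdot,\x_i)$ differentiable at $\x$, as is the case in (A). Write
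\[
z(\uu)=a(\uu)\cdot Z+r(\uu),\qquad a(\uu)=\Sigma^+\big(K(\uu,\x_i)\big)_{i=1}^N,
\]
where $\Sigma^+$ is the pseudoinverse of the covariance matrix of $Z$. The first term is differentiable at $\x$ under both the prior and the posterior. The residual $r$ is uncorrelated with $Z$, hence independent of it, and so has the same law under both. A derivative of $z$ at $\x$ therefore exists under the prior if and only if it exists under the posterior, and it is the same function of $(Z,r)$.

\emph{Partial derivatives.} In (A) it suffices to assume \eqref{eq:grad} for the coordinate vectors. For the kernel \eqref{eq:stat} with $l\ne2$, only these were used to show that $z$ is constant. Otherwise $K$ is twice differentiable at $(\x,\x)$. Put
\[
\Delta_tz=z(\x+t\vv)-z(\x)-\sum_{j}v_j\big(z(\x+t\e_j)-z(\x)\big).
\]
Then $\E(\Delta_tz)^2$ is obtained by applying $\Delta_t$ to both arguments of $K$. The operator $\Delta_t$ annihilates affine functions, and every monomial of degree at most two in $(\uu,\uu')$ is affine in at least one argument. Taylor's theorem gives $\E(\Delta_tz)^2=o(t^2)$, and \eqref{eq:grad} follows for $\vv$.

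\end{document}
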